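# The Limits of Sample Grouping in Empirical Likelihood Ratio Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** To test a known continuous distribution, Liu and Tewfik proposed dividing $n=km$ samples into $k$ groups of size $m$, averaging the spacings over the groups, and forming the empirical likelihood ratio of the averages. We determine how far this scheme can be improved. Let $q$ be the alternative density on the scale where the null is uniform, assumed continuous with polynomial bounds at the endpoints. For $k,m\to\infty$, we find the best trade-off between the false alarm and miss exponents among all tests based on averaged spacings, and show that the Liu–Tewfik test attains it. For $\log q\in C^2[0,1]$, this trade-off equals Hoeffding's optimum whenever $(\log q)''\le\pi^2$. The constant $\pi^2$ is sharp, even with only two groups. If $q$ is unbounded and $k\to\infty$, every such test falls short of Hoeffding's exponent wherever that exponent is positive. In Gaussian noise with uniform fast fading and $k\to\infty$, the best miss exponent saturates below $\log 2-\frac12$ as the signal power grows, while Hoeffding's exponent diverges.

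## I. Introduction

This paper proves a converse for a goodness-of-fit test of Liu and Tewfik [1]. Their empirical likelihood ratio test with distribution function constraints (ELRDF) decides whether the data come from a distribution function lying between two given boundaries. Their criterion of optimality is Hoeffding's: maximize the exponential decay rate of the miss probability, subject to a prescribed decay rate for the false alarm probability.

When the two boundaries coincide, the ELRDF statistic is a sum of log-spacings. Under the null it converges to Euler's constant [4], so the false alarm guarantee of [1, Theorem 1] fails for smaller thresholds. For this degenerate constraint, [1] proposes *sample grouping*, in which spacings are computed within groups and then averaged. In the simulations of [1], grouping helps in slow fading and fails in fast fading. Its error exponents are not analyzed there. In particular, it is left open whether larger groups, or a better statistic of the averaged spacings, would remove the failure.

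### A. Our contribution

We prove three results. First, when the number and size of the groups both grow, we find the optimal miss exponent among all tests based on averaged spacings, against every regular alternative (defined in Section II). The grouped ELRDF attains it. The converse also holds for bounded group sizes and for tests that know the alternative.

Second, we locate a sharp threshold at which grouping begins to destroy information. For an alternative density with $\log q\in C^2[0,1]$, large groups lose nothing in the exponent if $(\log q)''\le\pi^2$. If $(\log q)''>\pi^2$ throughout, then any number $k\ge2$ of groups causes a strict loss at small false alarm exponents.

Third, we show that the loss can be arbitrarily large when $k\to\infty$. As a regular alternative moves its mass equally into the two tails, the best miss exponent converges to an explicit limit below $\log2-\frac12\approx0.193$. The exponent available from the raw data tends to infinity.

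### B. Related work

The optimal trade-off for raw data is due to Hoeffding [2]; see also [3]. Tusnády [5] and Zeitouni and Gutman [6] constructed universal tests for continuous data. Kitamura, Santos and Shaikh [7] showed that empirical likelihood with moment constraints needs additional assumptions to control the false alarm exponent. Efficiencies of tests based on the spacings of a single pooled sample are studied in [8], [9].

Averaging order statistics over groups is known as Vincentization [10]. It produces the Wasserstein barycenter [11] of the empirical measures of the groups. Risk bounds for this estimator are given in [13]. The closest large deviation result that we know is by Jaffe and Santoro [14], for barycenters of random measures drawn independently from a fixed law. Here the law changes with $m$, the speed is $km$, and the converse must cover arbitrary measurable tests, which a large deviation principle alone does not do. We know of no earlier determination of the testing exponents that survive this averaging.

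Our proofs borrow several ideas: convexity of entropy in the quantile function [11], [12], Csiszár's conditioning argument [15], Barvinok's use of Brunn–Minkowski inequalities for matrices with prescribed margins [16], and Rothaus's variational method for logarithmic Sobolev inequalities [17].

Section II gives the optimal exponent, and Section III compares it with Hoeffding's. Section IV treats examples and Section V concludes. The proofs are in the appendices.

## II. Detection from Averaged Spacings

### A. Problem formulation

The observations are i.i.d., and under $\mathcal H_0$ they have a known continuous distribution function $F$. After $F$ is applied, they have the uniform law $P$ on $[0,1]$ under $\mathcal H_0$ and some law $Q$ under $\mathcal H_1$. We call $Q$ *regular* if it has a density $q$, continuous on $(0,1)$, such that for some $C>0$ and $0\le\alpha<1$,
$$C^{-1}[u(1-u)]^{C}\le q(u)\le C[u(1-u)]^{-\alpha}.$$
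We write $V=-\log q$. All logarithms are natural.

Split the $n=km$ transformed samples into $k$ groups of size $m$, without regard to their values, and let $N=m+1$. Order group $i$ as $U_{i1}\le\dots\le U_{im}$, and set $U_{i0}=0$ and $U_{iN}=1$. The spacings and averaged spacings are
$$w_{ij}=U_{ij}-U_{i,j-1},\qquad \tilde w_j=\frac1k\sum_{i=1}^k w_{ij},\qquad 1\le j\le N.$$
The grouped ELRDF of [1, Section III] declares $\mathcal H_1$ when
$$S(\tilde w):=-\frac1m\sum_{j=1}^m\log(m\tilde w_j)>\eta. \tag{1}$$

A *grouped test* is any sequence of measurable functions $\varphi_n(\tilde w)\in[0,1]$ giving the probability of declaring $\mathcal H_1$. It may depend on $Q$. Let $P_F$ and $P_M$ be its false alarm and miss probabilities. Along a given sequence of pairs $(k,m)$ with $n\to\infty$, define
$$e_F=\liminf\frac{-\log P_F}{n},\qquad e_M=\liminf\frac{-\log P_M}{n},\qquad \bar e_M=\limsup\frac{-\log P_M}{n}.$$

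With the raw data, the best miss exponent subject to $e_F\ge\eta$ is Hoeffding's exponent
$$E(\eta)=\min\{D(\mu\|Q):D(\mu\|P)\le\eta\}.$$
We recall its standard form for regular $Q$. Let $\mu_s$ have density $e^{c_s}q^s$, where $c_s=-\log\int q^s$. For $0<\eta<D(Q\|P)$, choose $s\in(0,1)$ with $D(\mu_s\|P)=\eta$. The identity $(1-s)D(\mu\|P)+sD(\mu\|Q)=D(\mu\|\mu_s)+c_s$ gives
$$E(\eta)=D(\mu_s\|Q)=\frac{c_s-(1-s)\eta}{s}>0. \tag{2}$$
For $\eta\ge D(Q\|P)$ we have $E(\eta)=0$. By lower semicontinuity, $E(\eta)\to D(P\|Q)$ as $\eta\downarrow0$.

### B. The grouped exponent

Let $\mathcal M$ be the compact space of probability measures on $[0,1]$ with the weak topology. Let $T_\mu$ be the left-continuous quantile function of $\mu$. Weak convergence in $\mathcal M$ is the same as $L^2(0,1)$ convergence of quantile functions. A change of variables gives
$$D(\mu\|P)=H(T_\mu),\qquad H(T):=-\int_0^1\log T'(p)\,dp,$$
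where $T'$ is the almost-everywhere derivative. Both sides are infinite when $\mu$ has a singular part. Note that $H$ is convex.

For a probability measure $\Pi$ on $\mathcal M$, the *barycenter* $b(\Pi)$ is the law with quantile function $\bar T=\int T_\mu\,\Pi(d\mu)$. It depends continuously on $\Pi$. Define
$$J(\Pi)=\int D(\mu\|Q)\,\Pi(d\mu),\qquad G(\eta)=\min\{J(\Pi):D(b(\Pi)\|P)\le\eta\}. \tag{3}$$
The minimum exists by compactness and lower semicontinuity. Here $\Pi$ describes how the empirical measure varies from group to group. Only the barycenter has to resemble the null, and the individual groups may be far from it.

Point masses $\Pi$ show that $G\le E$. Mixing two choices of $\Pi$ shows that $G$ is convex. For regular $Q$ it is finite, and hence continuous on $(0,\infty)$.

### C. Asymptotic optimality

**Theorem 1.** *Let $\eta>0$ and $k\to\infty$.*

1. *If also $m\to\infty$, the test (1) has $e_F\ge\eta$, and it has $e_M\ge G(\eta)$ for every $Q$.*
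2. *If $Q$ is regular, then for any sequence of group sizes $m\ge1$, every grouped test with $e_F\ge\eta$ has $\bar e_M\le G(\eta)$.*

The proof is in Appendix A. Thus grouping restores the false alarm guarantee, and no other use of the averaged spacings improves on (1) in the exponent.

Since $J(\Pi)=0$ only for $\Pi=\delta_Q$, we have $G(\eta)>0$ exactly when $E(\eta)>0$. Grouping with $k,m\to\infty$ therefore keeps the set of exponentially detectable alternatives unchanged. It can still lower the exponent, as we show next.

## III. The Loss Caused by Grouping

### A. A sharp curvature threshold

**Theorem 2.** *Let $\log q\in C^2[0,1]$.*

1. *Suppose $(\log q)''\le\pi^2$ on $[0,1]$. Then $G(\eta)=E(\eta)$ for all $\eta>0$. If $m\to\infty$, and $k$ is fixed or tends to infinity, a grouped test that does not depend on $Q$ has $e_F\ge\eta$ and $e_M\ge E(\eta)$.*
2. *Suppose*
$$2\int_0^1(\log q)''(u)\sin^2(\pi u)\,du>\pi^2. \tag{4}$$
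*Then there is $c>0$, depending only on $Q$, such that every grouped test with $k\ge2$, any group sizes, and $e_F>0$ has $\bar e_M\le D(P\|Q)-c$. Hence, for all small $\eta>0$, no such test with $e_F\ge\eta$ attains $E(\eta)$.*

The proof is in Appendix B. To see where $\pi^2$ comes from, perturb the quantile functions of two groups by $+\varepsilon h$ and $-\varepsilon h$, where $h(0)=h(1)=0$. The average does not change. To second order, the cost $J$ changes by $\frac{\varepsilon^2}{2}\int(h'^2-(\log q)''h^2)$, and $\pi^2$ is the minimum of $\int h'^2/\int h^2$. Part 1 says that below this threshold no perturbation helps, however large, at any $\eta$.

### B. Unbounded likelihood ratios and saturation

Let $d(p)=\log2+p\log p+(1-p)\log(1-p)$, and define
$$G_\infty(\eta)=\inf\Big\{\int_0^1 t(p)\,d(p)\,dp:\ t\ge0,\ \int_0^1 t\le1,\ -\int_0^1\log t\le\eta\Big\}.$$

**Theorem 3.** *Let $\eta>0$, and let all alternatives be regular.*

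1. *If $q$ is unbounded and $\eta<D(Q\|P)$, then $G(\eta)<E(\eta)$.*
2. *If $0<x<y<1$ and $y-x\ge e^{-\eta}$, then*
$$G(\eta)\le-\tfrac12-\tfrac12\log\big(Q[0,x]\,Q[y,1]\big).$$
3. *Along any sequence of alternatives converging weakly to $\frac12(\delta_0+\delta_1)$,*
$$E(\eta)\to\infty,\qquad G(\eta)\to G_\infty(\eta)\le e^{-\eta}\big(\log2-\tfrac12\big).$$
*Moreover, $G_\infty(\eta)\to\log2-\frac12$ as $\eta\downarrow0$.*

The proof is in Appendix C. It develops a remark in [1] about groups of size one: values near $0$ and near $1$ average to the middle of the interval. In our construction, each group has a random fraction of its samples near $0$ and the rest near $1$. When that fraction is uniformly distributed, the averaged quantile function is nearly that of the null, however large the groups are.

## IV. Examples

**Example 1 (The threshold).** Let $q(u)\propto\exp\{\frac K2(u-\frac12)^2\}$. Let $m\to\infty$, with $k\ge2$ fixed or tending to infinity. By Theorem 2, grouped tests attain Hoeffding's exponent for all $\eta>0$ if and only if $K\le\pi^2$.

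**Example 2 (Fading channels).** We take the channel of [1, Section V], with standard Gaussian noise $v$ in place of the measured noise used there. The observation is $v$ under $\mathcal H_0$ and $h+v$ under $\mathcal H_1$. The gains $h$ are i.i.d., bounded, independent of the noise, and not identically zero. A constant gain corresponds to slow fading. Then
$$q(\Phi(z))=\mathbb E\,e^{hz-h^2/2}.$$
This function is unbounded and lies between $C^{-1}e^{-C|z|}$ and $Ce^{C|z|}$. Since $\Phi(z)(1-\Phi(z))\le e^{-z^2/2}$, the alternative is regular. By Theorems 1 and 3, grouping with $k\to\infty$ loses strictly at every signal level, for all $0<\eta<D(Q\|P)$.

Now let $h$ be uniform on $[-A,A]$. The density of $h+v$ is at most $1/(2A)$. A law within divergence $\eta$ of the standard Gaussian has differential entropy at most $\frac12\log(2\pi e\lambda)$, where $\lambda>1$ solves $\lambda-1-\log\lambda=2\eta$. Therefore
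$$E(\eta)\ge\log(2A)-\tfrac12\log(2\pi e\lambda),$$
whereas $G(\eta)\to G_\infty(\eta)<0.194$ as $A\to\infty$.

The gap is already large at the value $A=10$ used in [1]. For $\eta=0.1$ we have $\lambda<1.773$, so $E(\eta)>1.29$. Apply Theorem 3(2) with $y=1-x=\Phi(1.67)$. Each tail has $Q$-mass at least $0.4165$, so $G(\eta)<0.38$.

## V. Conclusion

With many large groups, the test of Liu and Tewfik has the best exponents that averaged spacings allow against regular alternatives. Its shortfall from Hoeffding's exponent is caused by the averaging itself. For smooth log-densities the shortfall vanishes up to the sharp curvature $\pi^2$, and in fast fading it is unbounded.

These results are asymptotic and concern the degenerate constraint, for which grouping was proposed. For fixed $k\ge2$ under condition (4), we have proved a strict loss but have not determined its exact size.

## Appendix A: Proof of Theorem 1

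Put $\psi(x)=x-1-\log x\ge0$. For $w$ in the open simplex with $N$ coordinates, put
$$\Sigma(w)=-\sum_{j=1}^N\log(Nw_j)=\sum_{j=1}^N\psi(Nw_j).$$
Under $P$ we have the standard representation
$$w_{ij}=\xi_{ij}/\sigma_i,\qquad \sigma_i=\sum_{j=1}^N\xi_{ij}, \tag{5}$$
where the $\xi_{ij}$ are independent unit exponentials. The $\sigma_i$ are independent of the spacings. We also use a consequence of the data processing inequality: for laws $R,R'$ and $0\le\phi\le1$,
$$D(R\|R')\ge(\mathbb E_R\phi)\log\frac1{\mathbb E_{R'}\phi}-\log2. \tag{6}$$

### 1) Achievability

*False alarm.* Since $w_N\le1$, we have $mS(w)\le\Sigma(w)+\log N+1$.

The event $A=\{N-1\le\sigma_i\le N\text{ for all }i\}$ is independent of $\tilde w$. By Stirling's formula, its probability is at least $(c/\sqrt N)^k$ for an absolute constant $c>0$. Let $Y_j=k^{-1}\sum_i\xi_{ij}$. On $A$ we have $N\tilde w_j\ge Y_j$ and $\sum_j(Y_j-1)\ge-1$, so $\Sigma(\tilde w)\le1+\sum_j\psi(Y_j)$.

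The $Y_j$ are independent. Chernoff's bound gives $\Pr\{k\psi(Y_j)>x\}\le2e^{-x}$, and hence $\mathbb E e^{(k-1)\psi(Y_j)}\le2k$. By Markov's inequality,
$$(c/\sqrt N)^kP_F\le(2k)^N\exp\{-(k-1)(m\eta-\log N-2)\}.$$
As $k,m\to\infty$, this gives $e_F\ge\eta$.

*Miss.* We may assume $P_M>0$. Let $M$ be $Q^n$ conditioned on $\{S(\tilde w)\le\eta\}$. By symmetry, all groups have the same marginal $M_1$ under $M$. Therefore
$$-\log P_M=D(M\|Q^n)\ge kD(M_1\|Q^m). \tag{7}$$
Let $\Pi_n$ be the law under $M_1$ of the empirical measure $\hat\mu$ of one group. Pass to a subsequence that realizes $e_M$ and along which $\Pi_n\to\Pi$.

Let $w^*=\mathbb E_M\tilde w$ and $u_j^*=w_1^*+\dots+w_j^*$, with $u_0^*=0$. By convexity, $S(w^*)\le\eta$. The barycenter $b(\Pi_n)$ puts mass $1/m$ at each of $u_1^*,\dots,u_m^*$. Spread the $j$th atom uniformly over $[u_{j-1}^*,u_j^*]$. This changes the distribution function by at most $1/m$, and the resulting law has divergence exactly $S(w^*)$ from $P$. Lower semicontinuity gives $D(b(\Pi)\|P)\le\eta$.

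Let $f$ be continuous on $\mathcal M$ with $f\le D(\cdot\|Q)$. The Donsker–Varadhan inequality gives
$$\frac1mD(M_1\|Q^m)\ge\int f\,d\Pi_n-\frac1m\log\mathbb E_{Q^m}e^{mf(\hat\mu)}.$$
By Sanov's theorem and Varadhan's lemma [21], the normalized logarithm on the right tends to $\sup_\mu[f(\mu)-D(\mu\|Q)]\le0$. Hence (7) gives $e_M\ge\int f\,d\Pi$. The nonnegative lower semicontinuous function $D(\cdot\|Q)$ is an increasing limit of such $f$. Therefore $e_M\ge J(\Pi)\ge G(\eta)$.

### 2) Converse

Densities on a simplex are taken with respect to its uniform probability measure.

**Lemma 1.** *For $k\ge2$, the null density $\bar p$ of $\tilde w$ is log-concave and satisfies*
$$\bar p(w)\ge(eN)^{-k}e^{-k\Sigma(w)}.$$

*Proof.* Draw a matrix uniformly from the nonnegative $k\times N$ matrices with total sum $1$. Let $g(r,w)$ be the joint density of its row sums $r$ and column sums $w$. It is proportional to the volume of the polytope of matrices with these margins. Hence it is symmetric in the coordinates of $r$, and it is log-concave by the Brunn–Minkowski inequality. Its marginals $g_1(r)$ and $g_2(w)$ are the Dirichlet densities with all parameters equal to $N$ and to $k$, respectively.

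Under $P$, the matrix $(w_{ij}/k)$ is uniform on the slice $r=r^\circ:=(1/k,\dots,1/k)$. Thus $\bar p(w)=g(r^\circ,w)/g_1(r^\circ)$, which is log-concave.

By symmetry and log-concavity, $g(\cdot,w)$ is largest at $r^\circ$, so $g(r^\circ,w)\ge g_2(w)$. Next, $g_2(w)=(\max g_2)\,e^{-(k-1)\Sigma(w)}\ge e^{-k\Sigma(w)}$. Finally, $(kN)!\le k^{kN}(N!)^k$ gives
$$g_1(r^\circ)=\frac{(kN-1)!\;k^{-k(N-1)}}{((N-1)!)^k\,(k-1)!}\le\frac{N^{k-1}k^k}{k!}\le(eN)^k.\qquad\square$$

Fix $0<\eta_0<\eta_1<\eta$. Take any $\Pi$ with $H(\bar T)\le\eta_0$ and $J(\Pi)<\infty$. By continuity of $G$, it suffices to show that $\bar e_M\le J(\Pi)$.

*Step 1: regularization.* Let $\Psi(u)=-\log[u(1-u)]$. Regularity implies $|V|\le C'\Psi$ and $\int e^{\varepsilon\Psi}dQ<\infty$ for small $\varepsilon>0$. By the Donsker–Varadhan inequality, $\Psi(T_\mu(p))$ is integrable with respect to $\Pi(d\mu)\,dp$. In particular, for $\Pi$-almost every $\mu$,
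$$D(\mu\|Q)=H(T_\mu)+\int_0^1V(T_\mu(p))\,dp.$$

Let $I_LT$ be the piecewise linear function with knots $l/L$ and values $0,T(1/L),\dots,T(1-1/L),1$. Put
$$T^L(p)=(1-1/L)\,I_LT(p)+p/L.$$
Its slopes lie in $[1/L,L]$. Jensen's inequality on each cell, together with convexity of $H$, gives $H(T^L)\le H(T)$. The map $T\mapsto T^L$ commutes with averaging. Hence the image $\Pi^L$ of $\Pi$ still satisfies the constraint at $\eta_0$.

As $L\to\infty$, $T^L\to T$ almost everywhere. If $\theta$ is the fractional part of $Lp$, then $I_LT(p)\ge\theta T(p)$ and $1-I_LT(p)\ge(1-\theta)(1-T(p))$. Since $\Psi$ is convex and nonnegative,
$$\Psi(T^L(p))\le\Psi(T(p))+\Psi(\theta)+\Psi(p).$$
The variable $\theta$ is uniform for every $L$, so the functions $V(T_\mu^L(p))$ are uniformly integrable. It follows that $\limsup_LJ(\Pi^L)\le J(\Pi)$. We may therefore replace $\Pi$ by $\Pi^L$ for a fixed $L$.

*Step 2: an auxiliary law.* Define a law $R$ of the sample as follows. Draw $\mu_1,\dots,\mu_k$ independently from $\Pi$, and then draw group $i$ from $\mu_i^m$. By convexity, $D(R\|Q^n)\le nJ(\Pi)$. We claim that
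$$R\{\bar p(\tilde w)\ge e^{-n\eta_1}\}\to1. \tag{8}$$
By passing to subsequences, we need only treat $m\to\infty$ and constant $m$.

Suppose $m\to\infty$. Realize group $i$ by applying $T_{\mu_i}$ to a uniform sample with spacings (5). Then $w_{ij}=s_{ij}\xi_{ij}/\sigma_i$, where $s_{ij}\in[1/L,L]$ is a mean slope of $T_{\mu_i}$.

Fix $p$ that is not a knot, and let $j=\lceil Np\rceil$. With probability tending to one, $s_{ij}=T'_{\mu_i}(p)$. Also $\sigma_i/N\to1$ in probability, and $Nw_{ij}$ is bounded in $L^2$. Hence
$$\mathbb E\,|Nw_{ij}-T'_{\mu_i}(p)\xi_{ij}|\to0,$$
and this expectation does not depend on $i$. Averaging over the $k\to\infty$ groups gives $N\tilde w_j\to\bar T'(p)$ in probability.

The variable $N\xi_{ij}/\sigma_i$ has Lebesgue density at most $1$ and second moment at most $2$. So $\psi(Nw_{ij})$ is bounded in $L^2$, uniformly in $i,j,m$. By convexity, the same holds for $\psi(N\tilde w_j)$. Therefore, in $L^1(R)$,
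$$\frac{\Sigma(\tilde w)}N=\int_0^1\psi(N\tilde w_{\lceil Np\rceil})\,dp\ \to\ \int_0^1\psi(\bar T')=H(\bar T)\le\eta_0.$$
Here we used $\int\bar T'=1$. Lemma 1 now gives (8).

Suppose instead that $m$ is constant. Then $\tilde w$ converges in probability to its mean $w^*$, an interior point of the simplex. Expected order statistics are linear in the quantile function, so $w^*$ is also the mean of $\tilde w$ under $R'=b(\Pi)^n$. Let $f$ be the density of $\tilde w$ under $R'$. Data processing, the inequality $\int f\log f\ge0$, and concavity of $\log\bar p$ give
$$n\eta_0\ge\int f\log(f/\bar p)\ge-\int f\log\bar p\ge-\log\bar p(w^*).$$
For fixed $\varepsilon\in(0,1)$, write $\tilde w=(1-\varepsilon)w^*+\varepsilon w'$. Under $R$, $w'\to w^*$ in probability. By Lemma 1, with probability tending to one,
$$\log\bar p(\tilde w)\ge-n\eta_0-\varepsilon k\big(\log(eN)+\Sigma(w^*)+1\big).$$
A small enough $\varepsilon$ gives (8).

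*Step 3: change of measure.* Under $R$, the spacing vector of the first group has density at most $L^m$. Conditioning on the other groups shows that $\tilde w$ has density at most $(Lk)^m=e^{o(n)}$. If $e_F\ge\eta$, then
$$\mathbb E_R\varphi_n\le R\{\bar p(\tilde w)<e^{-n\eta_1}\}+(Lk)^me^{n\eta_1}P_F\to0.$$
Apply (6) to $R$, $Q^n$ and $\phi=1-\varphi_n$. This yields $\bar e_M\le J(\Pi)$. $\square$

## Appendix B: Proof of Theorem 2

We use the Otto–Villani theorem [19] in the form given in [20]. Let $\nu$ be an absolutely continuous law on the line. Suppose that
$$\int f^2\log f^2\,d\nu\le\frac2\rho\int f'^2\,d\nu \tag{9}$$
for all Lipschitz $f$ with $\int f^2d\nu=1$. Then $D(\mu\|\nu)\ge\frac\rho2\|T_\mu-T_\nu\|_2^2$ for every $\mu$.

The next lemma is only a tool, and we claim no novelty for it. Its unweighted case is classical [17], [18], and the proof follows Rothaus's method.

**Lemma 2.** *Let $\nu$ have density $e^{-W}$ on $[0,1]$, where $W\in C^2[0,1]$, $W''\ge-\kappa$ and $0\le\kappa<2\pi^2$. Then, for every $\mu\in\mathcal M$,*
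$$D(\mu\|\nu)\ge\tfrac12(\pi^2-\kappa/2)\,\|T_\mu-T_\nu\|_2^2.$$

*Proof.* It suffices to prove (9) for $0<\rho<\pi^2-\kappa/2$. Minimize the right side minus the left side over $f$ in the Sobolev space $W^{1,2}(0,1)$ with $\int f^2d\nu=1$. The left side is at most $\log\|f\|_\infty^2\le\log[C(1+\|f'\|_2^2)]$, so minimizing sequences are bounded. The compact embedding into $C[0,1]$ yields a minimizer, which we may take to be nonnegative. For some constant $c$, it satisfies
$$f''-W'f'+\rho f\log f+cf=0,\qquad f'(0)=f'(1)=0.$$
At a zero of $f$ we would also have $f'=0$, and Osgood's uniqueness criterion would force $f\equiv0$. Hence $f>0$.

Let $v=f'/f$, so that $v(0)=v(1)=0$. Dividing the equation by $f$ and differentiating gives
$$v''+2vv'-W'v'-W''v+\rho v=0.$$
Multiply by $v$ and integrate against Lebesgue measure. Integration by parts and Wirtinger's inequality give
$$\rho\int v^2=\int v'^2+\frac12\int W''v^2\ge(\pi^2-\kappa/2)\int v^2.$$
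So $v=0$ and $f=1$, and the minimum is zero. $\square$

### 1) Below the threshold

We may assume $\eta<D(Q\|P)$, since otherwise $G(\eta)=E(\eta)=0$. Take $s$ as in (2), and let $T_s$ be the quantile function of $\mu_s$. Define
$$\mathcal V(T)=\int_0^1V(T),\qquad \ell(T)=\int_0^1\big[V(T_s)+V'(T_s)(T-T_s)\big].$$
Then $H(T_\mu)+s\mathcal V(T_\mu)=c_s+D(\mu\|\mu_s)$. In particular, $H+s\mathcal V$ attains its minimum $c_s$ at $T_s$. Evaluate it at $(1-\varepsilon)T_s+\varepsilon T$, use convexity of $H$, and let $\varepsilon\downarrow0$. This gives
$$H(T)+s\,\ell(T)\ge c_s\quad\text{for every quantile function }T. \tag{10}$$

Since $V''\ge-\pi^2$, we have $\mathcal V(T)\ge\ell(T)-\frac{\pi^2}2\|T-T_s\|_2^2$. Lemma 2 applies to $\mu_s$ with $\kappa=s\pi^2$. Thus
$$\begin{aligned}
D(\mu\|Q)&=c_s+D(\mu\|\mu_s)+(1-s)\mathcal V(T_\mu)\\
&\ge c_s+(1-s)\ell(T_\mu)+\tfrac{\pi^2}2\big[(1-\tfrac s2)-(1-s)\big]\|T_\mu-T_s\|_2^2\\
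&\ge c_s+(1-s)\ell(T_\mu).
\end{aligned}$$
Integrate against any $\Pi$ with $H(\bar T)\le\eta$. Since $\ell$ is affine, (10) and (2) give
$$J(\Pi)\ge c_s+(1-s)\ell(\bar T)\ge c_s+\frac{1-s}{s}(c_s-\eta)=E(\eta).$$
Hence $G=E$. For $k\to\infty$, Theorem 1 supplies the test.

For fixed $k$ we use the smoothing idea of [6]. The vector $\tilde w$ determines the barycenter $\hat b$ of the $k$ empirical measures. Declare $\mathcal H_1$ when $\hat b$ is at Lévy distance at least $\delta$ from $\{\mu:D(\mu\|P)\le\eta\}$. By Sanov's theorem, the $k$ empirical measures satisfy a large deviation principle at speed $n$. The rate is $\frac1k\sum_iD(\mu_i\|P)$ under $\mathcal H_0$ and $\frac1k\sum_iD(\mu_i\|Q)$ under $\mathcal H_1$.

By convexity of $H$, the first rate exceeds $\eta$ on the closed rejection region. So $e_F\ge\eta$ for each fixed $\delta$, and also for some sequence $\delta_n\downarrow0$ that does not depend on $Q$. For this sequence, $e_M$ is at least the infimum of the second rate over the compact set where the distance is at most $\delta$, for every $\delta>0$. As $\delta\downarrow0$, these infima increase to the infimum over the intersection, which is at least $G(\eta)$.

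### 2) Above the threshold

Let $h(p)=\sin\pi p$. Condition (4) says that $\gamma:=-\int(h'^2+V''h^2)>0$. By passing to subsequences, we may assume that either $k\to\infty$, or $k$ is fixed and $m\to\infty$.

*The case $k\to\infty$.* For small $\varepsilon$, let $\Pi$ give equal mass to the two quantile functions $p\pm\varepsilon h(p)$. Its barycenter is $P$, and
$$J(\Pi)=D(P\|Q)-\gamma\varepsilon^2/2+o(\varepsilon^2).$$
Theorem 1 gives the claim.

*The case of fixed $k$.* First consider groups $1$ and $2$. Put
$$a_j=\frac N2(w_{1j}+w_{2j}),\qquad B_j=\frac{w_{1j}-w_{2j}}{w_{1j}+w_{2j}},$$
$$u_j=\frac1N\sum_{l\le j}a_l,\qquad Z_j=\frac1N\sum_{l\le j}a_lB_l.$$
The order statistics of the two groups are $u_j\pm Z_j$. Let $\mathbb P_0$ be the uniform law on $[-1,1]^N$. Under $P$ and given $a$, the vector $B$ has the law $\mathbb P_0(\cdot\mid Z_N=0)$. Hence the likelihood ratio of $a$ is
$$\Lambda(a)=\mathbb E_0\Big[\exp\Big\{-\sum_{j=1}^m\big(V(u_j+Z_j)+V(u_j-Z_j)\big)\Big\}\ \Big|\ Z_N=0\Big].$$
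We claim that there is $c'>0$ such that, with $P$-probability tending to one,
$$\frac1{2m}\log\Lambda(a)\ge-D(P\|Q)+c'. \tag{11}$$

The law on $[-1,1]$ with density proportional to $e^{\theta x}$ has mean $g(\theta)=\coth\theta-1/\theta$. The function $g$ is odd, $0<g'\le1/3$, and $g(\theta)=\theta/3+O(|\theta|^3)$. The divergence of this law from the uniform law is $\int_0^\theta xg'(x)\,dx\le\theta^2/6$.

Let $\zeta$ be the average of two independent unit exponentials, so that $\mathbb E\zeta^2=3/2$. Define
$$z_\tau(p)=\int_0^p\mathbb E\big[\zeta\,g\big((2\varepsilon h'(x)+\tau)\zeta\big)\big]\,dx.$$
Then $z_0=\varepsilon h+O(\varepsilon^3)$ in $C^1$, and $z_\tau\to z_0$ uniformly as $\tau\to0$. Since $h'(1-x)=-h'(x)$, we have $z_0(1)=0$. It follows that $z_\tau(1)$ has the sign of $\tau$, and that $p\pm z_0(p)\in[0,1]$ for small $\varepsilon$.

Tilt the coordinates of $\mathbb P_0$ independently, with $\theta_j=(2\varepsilon h'(j/N)+\tau)a_j$. By (5), $a_j=(1+o_P(1))\zeta_j$ uniformly in $j$, where the $\zeta_j$ are independent copies of $\zeta$. The law of large numbers gives the following, in $P$-probability:

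- $u_j-j/N\to0$ uniformly in $j$.
- The tilted mean of $Z_j$ differs from $z_\tau(j/N)$ by $o(1)$, uniformly in $j$.
- The tilted variance of $Z_N$ is at most $N^{-2}\sum a_j^2\to0$.
- The divergence of the tilted law from $\mathbb P_0$ is at most $\frac16\sum\theta_j^2=N\big(\varepsilon^2\int h'^2+\tau^2/4+o(1)\big)$.

Fix $\delta>0$, and let $A$ be the convex subset of the cube on which $\max_j|Z_j-z_0(j/N)|\le\delta$. Apply Kolmogorov's maximal inequality and (6), once with a small positive $\tau$ and once with a small negative $\tau$. With $P$-probability tending to one, both $A\cap\{Z_N>0\}$ and $A\cap\{Z_N<0\}$ have $\mathbb P_0$-measure at least
$$\beta=\exp\Big\{-N\Big(\varepsilon^2\int h'^2+\delta\Big)\Big\}.$$

The Lebesgue density of $Z_N$ under the restriction of $\mathbb P_0$ to $A$ is log-concave and supported in $[-1,1]$. It is at least $\beta$ somewhere on each side of zero, and hence at zero. The unrestricted density is at most $N$, because $\max_ja_j\ge1$. So $\mathbb P_0(A\mid Z_N=0)\ge\beta/N$.

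Restrict the expectation defining $\Lambda$ to $A$. Since $V$ is Lipschitz,
$$\frac{\log\Lambda(a)}{2m}\ge-\frac{\varepsilon^2}2\int h'^2-\frac12\int\big[V(p+z_0(p))+V(p-z_0(p))\big]dp-O(\delta)-o_P(1).$$
The first two terms sum to $-D(P\|Q)+\gamma\varepsilon^2/2+o(\varepsilon^2)$. Choosing first $\varepsilon$ and then $\delta$ small proves (11).

Finally, pair the $k$ groups. Reveal the vector $a$ of each pair, and reveal the whole remaining group if $k$ is odd. These data determine $\tilde w$. Let $\Lambda_*$ be their likelihood ratio, which is a product over the pairs and the remaining group. Use (11), the law of large numbers for the remaining group, and $2\lfloor k/2\rfloor\ge2k/3$. With $P$-probability tending to one,
$$\Lambda_*\ge\exp\{-n(D(P\|Q)-c'/2)\}.$$
Since $P_F\to0$ and $P_M=\mathbb E_P[(1-\varphi_n)\Lambda_*]$, we obtain $\bar e_M\le D(P\|Q)-c'/2$. The constant does not depend on $k$. $\square$

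## Appendix C: Proof of Theorem 3

For $0<x<y<1$ and $p\in[0,1]$, let
$$\nu_p=p\,Q(\cdot\mid[0,x])+(1-p)\,Q(\cdot\mid[y,1]).$$
Then
$$D(\nu_p\|Q)=p\log\frac p{Q[0,x]}+(1-p)\log\frac{1-p}{Q[y,1]}. \tag{12}$$
The quantile function of $\nu_p$ jumps by at least $y-x$ at $p$. Let $\Pi_\tau$ be the law of $\nu_p$ when $p$ has law $\tau$, and let $\bar T$ be the quantile function of its barycenter. Then $\bar T(p)-(y-x)\tau[0,p)$ is nondecreasing. If $t$ is the density of the absolutely continuous part of $\tau$, it follows that
$$\bar T'\ge(y-x)\,t\quad\text{almost everywhere.} \tag{13}$$

**1)** Take $x=1/3$ and $y=2/3$. Let $C$ bound (12) for all $p$, put $K=C/E(\eta)$, and fix $M>3(K+1)$. The law $\mu_s$ in (2) has a continuous unbounded density. Hence the set $A=\{p:T_{\mu_s}'(p)<1/M\}$ has positive measure $|A|$. Let $\tau$ be uniform on $A$, and put
$$\Pi=(1-(K+1)\varepsilon)\,\delta_{\mu_s}+\varepsilon\,\Pi_\tau+K\varepsilon\,\delta_Q.$$
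Then $J(\Pi)\le(1-\varepsilon)E(\eta)$. By (13),
$$D(b(\Pi)\|P)\le\eta-\log(1-(K+1)\varepsilon)-|A|\log\Big(1+\frac{\varepsilon M}{3|A|}\Big).$$
The right side is $\eta+\varepsilon(K+1-M/3)+O(\varepsilon^2)$, which is less than $\eta$ for small $\varepsilon$. Hence $G(\eta)<E(\eta)$.

**2)** Let $\tau$ be uniform on $[0,1]$. By (13), $H(\bar T)\le-\log(y-x)\le\eta$. Integrating (12) over $p$ gives the bound.

**3)** Let $Q_l\to Q_\infty:=\frac12(\delta_0+\delta_1)$, and write $E_l$ and $G_l$ for the exponents of $Q_l$. Suppose $E_l(\eta)$ were bounded along a subsequence. Joint lower semicontinuity of $D$ would then give a law with finite divergence from both $P$ and $Q_\infty$. These two laws are mutually singular, so $E_l(\eta)\to\infty$.

For the upper bound on $G_l$, take $x=1-y=\delta$ small. Let $t$ be feasible for $G_\infty(\eta+\log(1-2\delta))$. Let $\tau$ be $t(p)\,dp$ with the remaining mass placed at $1/2$, where $d$ vanishes. By (13), $\Pi_\tau$ is feasible in (3). The divergence (12) converges uniformly to $d(p)$. Therefore
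$$\limsup_l G_l(\eta)\le G_\infty(\eta+\log(1-2\delta)).$$
The function $G_\infty$ is finite and convex, hence continuous on $(0,\infty)$. Letting $\delta\downarrow0$ gives $\limsup_lG_l(\eta)\le G_\infty(\eta)$.

For the lower bound, take minimizers $\Pi_l$ in (3). Pass to a subsequence that realizes the lower limit and along which $\Pi_l\to\Pi$. Lower semicontinuity gives
$$D(b(\Pi)\|P)\le\eta,\qquad \int D(\mu\|Q_\infty)\,\Pi(d\mu)\le\liminf_lG_l(\eta)<\infty.$$
So $\Pi$ is the law of $p\delta_0+(1-p)\delta_1$ for some random $p$ with law $\tau$. Its barycenter has quantile function $\tau[0,p)$, whose derivative is the density $t$ of the absolutely continuous part of $\tau$. This $t$ is feasible for $G_\infty(\eta)$, and
$$\liminf_lG_l(\eta)\ge\int d(p)\,\tau(dp)\ge\int_0^1t(p)\,d(p)\,dp\ge G_\infty(\eta).$$

Finally, $\int_0^1d(p)\,dp=\log2-\frac12$, so the choice $t\equiv e^{-\eta}$ gives the stated bound on $G_\infty$. Every feasible $t$ satisfies $\int\psi(t)\le\eta$. As $\eta\downarrow0$, feasible functions therefore converge to $1$ in measure, and Fatou's lemma gives $\liminf_{\eta\downarrow0}G_\infty(\eta)\ge\log2-\frac12$. $\square$

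## References

[1] Y. Liu and A. Tewfik, "Empirical likelihood ratio test with distribution function constraints," arXiv:1605.00157.

[2] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, vol. 36, 1965.

[3] R. E. Blahut, "Hypothesis testing and information theory," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[4] D. A. Darling, "On a class of problems related to the random division of an interval," *Ann. Math. Statist.*, vol. 24, 1953.

[5] G. Tusnády, "On asymptotically optimal tests," *Ann. Statist.*, vol. 5, 1977.

[6] O. Zeitouni and M. Gutman, "On universal hypotheses testing via large deviations," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[7] Y. Kitamura, A. Santos, and A. M. Shaikh, "On the asymptotic optimality of empirical likelihood for testing moment restrictions," *Econometrica*, vol. 80, 2012.

[8] X. Zhou and S. R. Jammalamadaka, "Bahadur efficiencies of spacings tests for goodness of fit," *Ann. Inst. Statist. Math.*, vol. 41, 1989.

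[9] S. M. Mirakhmedov, "Asymptotic properties of goodness of fit tests based on higher order overlapping spacings," arXiv:2508.18965.

[10] C. Genest, "Vincentization revisited," *Ann. Statist.*, vol. 20, 1992.

[11] M. Agueh and G. Carlier, "Barycenters in the Wasserstein space," *SIAM J. Math. Anal.*, vol. 43, 2011.

[12] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, 1997.

[13] J. Bigot, R. Gouet, T. Klein, and A. López, "Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line," *Electron. J. Stat.*, vol. 12, 2018.

[14] A. Q. Jaffe and L. V. Santoro, "Large deviations principle for Bures–Wasserstein barycenters," arXiv:2409.11384.

[15] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

[16] A. Barvinok, "Brunn–Minkowski inequalities for contingency tables and integer flows," *Adv. Math.*, vol. 211, 2007.

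[17] O. S. Rothaus, "Logarithmic Sobolev inequalities and the spectrum of Sturm–Liouville operators," *J. Funct. Anal.*, vol. 39, 1980.

[18] W. Ghang, Z. Martin, and S. Waruhiu, "The sharp log-Sobolev inequality on a compact interval," arXiv:1208.5548.

[19] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, vol. 173, 2000.

[20] S. G. Bobkov, I. Gentil, and M. Ledoux, "Hypercontractivity of Hamilton–Jacobi equations," *J. Math. Pures Appl.*, vol. 80, 2001.

[21] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
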